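# THE LIMITS OF ADAPTIVE ESTIMATION IN REGRESSION WITH STATIONARY ERRORS

Claude

*Autonomous unpublished manuscript*

The slopes of a linear regression are to be estimated when the law of the error process is unknown. Regressors and errors are independent, stationary and jointly ergodic, and the regressors have a finite nonsingular covariance. No smoothness, moment or mixing condition is placed on the errors. The locally minimax value of the asymptotic truncated mean squared error is shown to be $\operatorname{tr}(\int gf)^{-1}$. Here $g$ is an information spectrum of the errors and $f$ is the density of the absolutely continuous part of the regressor spectrum. A randomized one-step spline estimator with data-driven smoothing attains this value, given a finite measure which bounds the regressor spectrum up to a constant. We show that adaptive estimation over all errors with bounded $g$ is possible if and only if the centered regressors have an absolutely continuous spectrum.

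*Key words and phrases.* Adaptation, efficient estimation, stationary errors, singular spectrum, B-splines.

## 1. Introduction

Stein (1956) asked when ignorance of the error distribution costs nothing in large samples. For independent errors the question was answered by Stone (1975) for a center of symmetry and by Bickel (1982) for regression slopes. Their estimators require a choice of smoothing, which Hsieh and Manski (1987) made by the bootstrap. Faraway (1992) made it by minimizing an empirical version of the asymptotic variance $E\psi^2/(E\psi')^2$ over a list of spline scores $\psi$, and Jin (1992) proved efficiency for an empirically chosen spline.

Work on dependent errors has followed two lines. One adapts to an unknown spectrum and attains the variance of generalized least squares; see Hannan (1963) and, for long memory, Hidalgo and Robinson (2002). The other adapts to an unknown innovation density within a model for the dependence; see Steigerwald (1992), Drost, Klaassen and Werker (1997) and Robinson (2005). Hodgson (1997) allows dependence of unknown form among conditionally symmetric martingale differences. In all of this work the error process has a prescribed structure.

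Here the errors need only be stationary, independent of the regressors and jointly ergodic with them. Faraway's variance criterion makes sense without a likelihood, and we optimize it separately at each frequency. This defines an information spectrum for every stationary process. We show that it gives the exact bound for estimating the slopes, once the singular part of the regressor spectrum has been discarded. The bound can be attained by anyone who knows an upper bound for that spectrum, up to a constant. A statistician who knows the error law can sometimes use the singular part as well. Stein's question therefore has an answer in terms of the design alone: for errors with bounded information spectrum, adaptation is possible exactly when the centered regressors have no singular part.

Several of our tools are borrowed. The variational view of Fisher information is Huber's (1964). Robinson and Hidalgo (1997) obtained the $n^{1/2}$ rate by downweighting frequencies near a pole. We estimate variances by sliding the residuals against the regressors, as in the shift test of Harris (2020), with the random offset of Besag and Clifford (1989). The selection is stabilized by the exponential mechanism of McSherry and Talwar (2007). Drawing one fixed bad law at random, a scale at a time, follows Ritov and Bickel (1990). Central limit theorems without mixing, related to our Lemma 6.7, appear in Comets and Janžura (1998).

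Section 2 defines the bound and Section 3 the estimator. The results are stated in Section 4 and proved in the Appendix.

## 2. The variance bound

We observe $n$ consecutive pairs $(X_i,Y_i)$ from

$$Y_i=\alpha+\beta^\top X_i+\varepsilon_i,\qquad i\in\mathbb Z,$$

with $\alpha$ and $\beta$ unknown. The following are assumed throughout.

**CONDITIONS A.** (i) $X$ is a stationary ergodic sequence in $\mathbb R^d$ with mean $\mu$ and finite nonsingular covariance $\Sigma$.

(ii) $\varepsilon$ is stationary and independent of $X$, and the sequence $(X_i,\varepsilon_i)$ is ergodic.

The law of $X$ is fixed, and $\mathcal P$ is the set of error laws satisfying (ii). If $X$ is weakly mixing, $\mathcal P$ contains every stationary ergodic law.

Let $m$ be normalized Lebesgue measure on $(-\pi,\pi]$. For jointly stationary square integrable sequences define $\nu_{uv}$ by $Eu_0v_h^\top=\int e^{ih\lambda}d\nu_{uv}$, without centering. Write $\nu_u=\nu_{uu}$, and $f_u$ for the density of its absolutely continuous part. For a bounded, real, even Borel function $a$, let $a*u$ be the result of filtering $u$ with transfer function $a$. The Lebesgue decomposition

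$$\nu_X=f\,dm+F_s$$

gives, by filtering with indicators, a decomposition $X=X^a+X^s$ into sequences with these two spectra. Put $\Sigma_a=\int f\,dm$. Then $\Sigma_a\le\Sigma$, with equality exactly when $X-\mu$ has an absolutely continuous spectrum.

Let $\theta$ be the shift, $(\theta e)_i=e_{i+1}$. Let $\Psi$ be the class of bounded $C^2$ functions of finitely many coordinates of a real sequence, with bounded first and second derivatives. We identify $\psi\in\Psi$ with the stationary sequence $\psi(\theta^i\varepsilon)$ and set

$$q_\psi(\lambda)=\sum_h e^{ih\lambda}E\,\partial_h\psi(\varepsilon).$$

The *information spectrum* of the errors is

$$g=\operatorname*{ess\,sup}_{\psi\in\Psi}\ |q_\psi|^2/f_\psi,\tag{2.1}$$

with $0/0=0$. That is, $g$ is the least $[0,\infty]$-valued function which dominates each ratio almost everywhere. It is even and does not change when a constant is added to the errors. For independent errors and $\psi$ a function of one coordinate, the ratio is $(E\psi')^2/\operatorname{var}\psi$, the reciprocal of Faraway's criterion.

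The variance bound at the error law $P$ is

$$M(P)=\lim_{c\to\infty}\operatorname{tr}\Big(\int\min(g,c)\,f\,dm\Big)^{-1},\tag{2.2}$$

where the trace of the inverse of a singular matrix is $\infty$. Thus $M(P)=\operatorname{tr}\Gamma^{-1}$ whenever $\Gamma=\int gf\,dm$ is finite. Taking $\psi(e)=\arctan e_0$ shows that $g>0$ almost everywhere. So $M(P)<\infty$ exactly when $\Sigma_a$ is nonsingular.

*Examples.* The first two follow from Lemma 6.1.

1. For independent errors with finite Fisher information $I$, we have $g\equiv I$.
2. If such errors are added to any independent stationary sequence, then $g\le I$.
3. If the errors have finite variance, smooth truncations of $\psi(e)=e_0$ give $g\ge1/f_\varepsilon$.
4. For Gaussian errors $g=1/f_\varepsilon$, whether or not this is integrable. Indeed, integration by parts shows that the projection of $\psi$ on the span of the centered errors has transfer function $q_\psi$, so that $f_\psi\ge|q_\psi|^2f_\varepsilon$.

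## 3. The estimator

The estimator uses a finite symmetric measure $\Lambda$ such that

$$\operatorname{tr}\nu_X\le C_0\Lambda\quad\text{for some unknown }C_0<\infty.\tag{3.1}$$

One always exists, namely $\operatorname{tr}\nu_X$, and one choice serves many designs. For example, attach to each rational multiple of $2\pi$ a unit atom and the density $\{x\log^2(10/x)\}^{-1}$, where $x$ is the distance to that frequency. Add these with positive, symmetric, summable weights. This covers all spectra which have a bounded density apart from finitely many atoms and integrable power poles at such frequencies.

Put $L=\lfloor n^{1/2}\rfloor$. It is convenient to suppose that the observations are indexed by $1-2L\le i\le n+2L$; this changes the sample size by a factor tending to one. Let $T_n(\nu)$ be the $n\times n$ Toeplitz matrix of a measure $\nu$. For $l=1,2,\dots$ define instruments $W^{(l)}_1,\dots,W^{(l)}_n\in\mathbb R^d$ as the rows of

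$$\{I+T_n(\Lambda)/l\}^{-1}(X_1,\dots,X_n)^\top.$$

Consider the finite rational linear combinations of tensor product cubic B-splines, on dyadic grids, in finitely many coordinates. Rescale each such $\phi$ so that

$$\sum_h\|\partial_h\phi\|_\infty\le1,\qquad\sum_{h,j}\|\partial_h\partial_j\phi\|_\infty\le1.\tag{3.2}$$

List all pairs $(\phi,l)$ as $(\phi_k,l_k)$, $k\ge1$, so that $\phi_k$ involves only coordinates $|h|\le k$. The index $k$ is the smoothing parameter. With $W=W^{(l_k)}$, define for a sequence $e$

$$U_k(e)=n^{-1/2}\sum_{i=1}^nW_i\,\phi_k(\theta^ie),\qquad H_k(e)=n^{-1}\sum_{i=1}^n\sum_h\partial_h\phi_k(\theta^ie)\,W_iX_{i+h}^\top.$$

Let $\kappa_k$ be the least constant such that, for every square summable $z$,

$$L^{-1}\sum_{u=1}^L\Big|n^{-1/2}\sum_{i=1}^nW_iz_{i+u}\Big|^2\le\kappa_k^2\sum_jz_j^2.\tag{3.3}$$

Finally put $\zeta=n^{-1/2}(1+\max_i|X_i|)+\sum_{k\le L}2^{-k}\kappa_k$, which depends only on the observed regressors.

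**STEP 1.** Let $\beta^\circ$ minimize $\sum_{i,j=1}^n[1+\{Y_i-Y_j-b^\top(X_i-X_j)\}^2]^{1/2}$. Let $\tilde\beta$ be the solution of

$$\sum_{i=1}^nW_i^{(1)}\arctan(Y_i-b^\top X_i)=0\tag{3.4}$$

nearest to $\beta^\circ$. Break ties lexicographically, and use $\beta^\circ$ if there is no solution. The residuals are $\tilde e_i=Y_i-\tilde\beta^\top X_i$.

**STEP 2.** Draw $J$ uniformly from $\{0,\dots,L-1\}$, and let av denote the average over $u=-J,\dots,L-1-J$. For $k\le L$ compute

$$\bar H_k=\operatorname{av}H_k(\theta^u\tilde e),\qquad\Delta_k=\operatorname{av}\|H_k(\theta^u\tilde e)-\bar H_k\|,\qquad\hat M(k)=\operatorname{av}|\bar H_k^{-1}U_k(\theta^u\tilde e)|^2,$$

where $\|\cdot\|$ is the operator norm. Only the residuals are shifted; the regressors stay in place. $\hat M(k)$ estimates $n$ times the MSE of the $k$th candidate. Penalize it by setting

$$c_k=\hat M(k)^{1/2}+2^kD^{1/2}\|\bar H_k^{-1}\|,\qquad D=\zeta^{1/2}+\sum_{j\le L}2^{-j}\Delta_j,\tag{3.5}$$

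with $c_k=\infty$ if $\bar H_k$ is singular.

**STEP 3.** Draw $\hat k\le L$ with probabilities proportional to $2^{-k}\exp(-\zeta^{-1/8}\arctan c_k)$. The estimate is

$$\hat\beta=\tilde\beta+n^{-1/2}\bar H_{\hat k}^{-1}U_{\hat k}(\tilde e),$$

or $\tilde\beta$ if the inverse does not exist.

The penalty in (3.5) replaces a fixed upper limit on $k$. The ergodic theorem supplies no rate of convergence, so $D$ measures from the data how far convergence has progressed.

## 4. Adaptiveness of the estimator

Estimators may be randomized and may depend on the law of $X$. The asymptotic truncated MSE of an estimator sequence $\check\beta$ is

$$R(\check\beta,P)=\sup_{\alpha,\beta}\ \sup_{B<\infty}\ \limsup_{n\to\infty}E_{\alpha,\beta,P}\min\{n|\check\beta-\beta|^2,B\}.$$

The best value when $P$ is known is $R^*(P)=\inf_{\check\beta}R(\check\beta,P)$. We call $\check\beta$ *adaptive at* $P$ if $R(\check\beta,P)=R^*(P)$.

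**THEOREM 4.1.** *Under Conditions A and* (3.1), $R(\hat\beta,P)\le M(P)$ *for every* $P\in\mathcal P$.

Let $\mathcal N_\delta(P)$ consist of the laws in $\mathcal P$ which have a stationary coupling with $P$ in which corresponding errors differ by at most $\delta$.

**THEOREM 4.2.** *Under Conditions A, for every* $P\in\mathcal P$, *every* $\delta>0$ *and every estimator* $\check\beta$,

$$\sup_{P'\in\mathcal N_\delta(P)}R(\check\beta,P')\ge M(P).$$

*Moreover*

$$\lim_{\delta\downarrow0}\ \inf_{\check\beta}\ \sup_{P'\in\mathcal N_\delta(P)}R(\check\beta,P')=M(P),$$

*and under* (3.1) *the estimator* $\hat\beta$ *attains this limit at every* $P$. *An estimator which is* $n^{1/2}$*-consistent at every law in* $\mathcal P$ *exists if and only if* $\Sigma_a$ *is nonsingular.*

**THEOREM 4.3.** *Under Conditions A, an estimator which is adaptive at every* $P\in\mathcal P$ *with bounded* $g$ *exists if and only if* $X-\mu$ *has an absolutely continuous spectrum. More precisely:*

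(i) *If it has, and* (3.1) *holds, then* $R(\hat\beta,P)=R^*(P)=\operatorname{tr}\Gamma^{-1}$ *at every such* $P$. *If also* $\mu=0$, *then* $n^{1/2}(\hat\beta-\beta)\Rightarrow N(0,\Gamma^{-1})$.

(ii) *If it has not, there is a family* $\{P_\omega\}\subset\mathcal P$, *each member having* $g\equiv\pi^2$, *such that*

$$\sup_\omega R^*(P_\omega)\le\pi^{-2}\operatorname{tr}\Sigma^{-1}<\pi^{-2}\operatorname{tr}\Sigma_a^{-1}=\inf_{\check\beta}\sup_\omega R(\check\beta,P_\omega).$$

*Discussion of results.* In the lower bounds the error law is held fixed as $n$ grows, so the loss persists even when no uniformity is demanded. Suppose, for instance, that a single regressor is a sequence of coin tosses plus an independent seasonal term of the same variance. On the family in (ii), ignorance of the error law then at least doubles the worst MSE. Singular continuous components have the same effect as seasonal ones. Long memory in the regressors, however strong, causes no loss when their spectrum is absolutely continuous and $g$ is bounded.

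Three limitations should be noted.

1. We do not prove that the bound can be attained without a measure $\Lambda$ satisfying (3.1).
2. The laws in Theorem 4.3(ii) are artificial and have very heavy tails. Theorem 4.2 needs only arbitrarily small bounded perturbations.
3. The results are asymptotic. The constants in Section 3 were chosen for ease of proof, and no simulations are reported.

## 5. Conclusion

Choosing the smoothing by minimizing an estimated variance remains optimal when the errors are an arbitrary stationary process, jointly ergodic with and independent of the regressors. The variance reached is governed by the absolutely continuous part of the design, and no method can guarantee anything from the rest. An experimenter who cannot model the errors therefore has a reason to randomize the design and avoid periodic components. Small sample versions of the estimator, and the extent to which $\Lambda$ can be learned from the data, remain to be studied.

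## APPENDIX

We use three standard facts.

**(F1)** For scalar sequences, the total variation of $\nu_{uv}$ is at most $\|u_0\|_2\|v_0\|_2$.

**(F2)** If $v$ is scalar and $\nu_v\le cm$, then $E|\sum z_iv_i|^2\le c\sum|z_i|^2$ for constants $z_i$. If also $u$ is independent of $v$ and has an absolutely continuous spectrum, then the second moment matrix of $n^{-1/2}\sum_{i\le n}u_iv_i$ tends to $\int f_uf_v\,dm$, by Fejér's theorem in $L_1$.

**(F3)** If a finite positive measure $\nu$ has absolutely continuous part $w\,dm$, then for $t>0$

$$n^{-1}\log\det\{tI+T_n(\nu)\}\to\int\log(t+w)\,dm.$$

This is the Szegő–Kolmogorov theorem [Grenander and Szegő (1958), Chapter 3]. Both sides are concave and smooth in $t$, so their derivatives also converge.

Call $s_0\in L_2(P)$ a *score* if $E\partial_0\psi=E\psi s_0$ for all $\psi\in\Psi$, and put $s_i=s_0\circ\theta^i$.

**LEMMA 6.1.** (i) $g=\operatorname{ess\,sup}_\psi(2\operatorname{Re}q_\psi-f_\psi)$.

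(ii) *Adding an independent stationary sequence to the errors does not increase* $g$.

(iii) *A score exists if and only if* $\int g\,dm<\infty$. *In that case* $\nu_s=g\,dm$ *and* $\int|q_\psi-g|\,dm\le\|\psi-s_0\|_2\|s_0\|_2$.

PROOF. (i) Always $2\operatorname{Re}q_\psi-f_\psi\le|q_\psi|^2/f_\psi$. Replacing $\psi$ by $b_0\psi+b_1\psi\circ\theta$ multiplies $q_\psi$ by $z=b_0+b_1e^{i\lambda}$ and $f_\psi$ by $|z|^2$. For $\lambda\ne0,\pi$, rational $b_0,b_1$ give a dense set of $z\in\mathbb C$, and the supremum over them is the ratio.

(ii) Let $\xi$ be the added sequence. Then $\bar\psi(e)=E\psi(e+\xi)$ belongs to $\Psi$, and $\bar\psi(\varepsilon)$ has the same $q$ as $\psi(\varepsilon+\xi)$. It is the conditional expectation of the latter given $\varepsilon$, so its spectral measure is no larger.

(iii) By (i), $2E\partial_0\psi-E\psi^2\le\int g\,dm$. If this is finite, then $\psi\mapsto E\partial_0\psi$ is bounded on $L_2(P)$ and the Riesz theorem gives a score. Conversely, given a score, $E\psi s_h=E\partial_h\psi$, so $\nu_{\psi s}=\bar q_\psi\,dm$. Since $\Psi$ is dense in $L_2(P)$, (F1) shows that $\nu_s$ is absolutely continuous. Now $2\operatorname{Re}q_\psi-f_\psi=f_s-f_{\psi-s}$, and $\int f_{\psi-s}\,dm$ can be made arbitrarily small. Hence $g=f_s$, and the last claim follows from (F1). □

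**LEMMA 6.2.** *Let* $M(P)<\gamma<\infty$. *There are* $\psi_1,\dots,\psi_r\in\Psi$ *and disjoint symmetric Borel sets* $A_1,\dots,A_r$ *with the following properties. On* $A_j$ *the measure* $\nu_{\psi_j}$ *is absolutely continuous, and* $f_{\psi_j}$ *and* $f$ *are bounded. The matrices*

$$H=\sum_j\int_{A_j}q_{\psi_j}f\,dm,\qquad V=\sum_j\int_{A_j}f_{\psi_j}f\,dm$$

*are such that* $H$ *is invertible and* $\operatorname{tr}(H^{-1}VH^{-\top})<\gamma$. *Also* $M(P')<\gamma$ *throughout* $\mathcal N_\delta(P)$ *for small* $\delta$.

PROOF. Write $g=\sup_jg_j$ for a countable family $g_j=2\operatorname{Re}q_{\psi_j}-f_{\psi_j}$ with $\psi_1=0$. For given $r$, partition the frequencies according to the first index attaining $\max_{j\le r}g_j$. Delete a symmetric set of measure at most $1/r$ to secure absolute continuity and boundedness. Then

$$G=H+H^\top-V=\sum_j\int_{A_j}g_jf\,dm\ \ge\ \sum_j\int_{A_j}\min(g_j,c)f\,dm,$$

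and the right side tends to $\int\min(g,c)f\,dm$ as $r\to\infty$. So for large $r$ we have $G>0$ and $\operatorname{tr}G^{-1}<\gamma$. Since $H+H^\top>0$, $H$ is invertible. The identity

$$HG^{-1}H^\top-V=(H-G)G^{-1}(H-G)^\top$$

gives $H^{-1}VH^{-\top}\le G^{-1}$.

Passing to $P'\in\mathcal N_\delta(P)$ changes each $q_{\psi_j}$ uniformly by $O(\delta)$. By (F1) it changes each $f_{\psi_j}$ by $O(\delta)$ in $L_1$. The corresponding matrix is therefore $G'=G+O(\delta)$. The functions $g_j$ computed under $P'$ are bounded above, so Lemma 6.1(i) gives $M(P')\le\operatorname{tr}G'^{-1}$. □

Until the end of the proof of Theorem 4.1 we assume (3.1), take $\Sigma_a$ nonsingular and absorb $\alpha$ into $\varepsilon$. Write $\|X\|_n^2=n^{-1}\sum|X_i|^2$, the sum being over all observations. Let $w$ be the density of the absolutely continuous part of $\Lambda$. Put $a_l=0$ on a symmetric null set carrying the singular part of $\Lambda$, and $a_l=l/(l+w)$ elsewhere. Then $a_l*X$ has spectral measure $a_l^2f\,dm$, and $a_l\operatorname{tr}f\le C_0l$.

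**LEMMA 6.3.** *Fix* $l$ *and let* $W=W^{(l)}$. *Then* $n^{-1}\sum|W_i|^2\le\|X\|_n^2$. *For every scalar stationary* $v$ *independent of* $X$,

$$E\Big|n^{-1/2}\sum_{i\le n}W_iv_i\Big|^2\le C_0l\,Ev_0^2.\tag{6.1}$$

*Furthermore*

$$n^{-1}\sum_{i\le n}E|W_i-(a_l*X)_i|^2\to0.\tag{6.2}$$

PROOF. Let $\nu=m+\Lambda/l$ and $\Pi=T_n(\nu)^{-1}$. The first two claims follow from $0<\Pi\le I$ and $\Pi T_n(\Lambda)\Pi\le lI$.

Let $\rho$ be a real even trigonometric polynomial and $Q=T_n(\rho\,dm)$. Since $T_n(\Lambda)\le l\,\Pi^{-1}$, the expected sum of squares of the entries of $(\Pi-Q)(X_1,\dots,X_n)^\top$ is at most

$$C_0l\,\{\operatorname{tr}\Pi-2\operatorname{tr}Q+\operatorname{tr}(QT_n(\nu)Q)\}.$$

By (F3), $n^{-1}\operatorname{tr}\Pi\to\int a_l\,dm$. So the braces, divided by $n$, tend to

$$\int a_l\,dm-2\int\rho\,dm+\int\rho^2d\nu=\int(\rho-a_l)^2d\nu.$$

Multiplication by $Q$ agrees with the filter $\rho$ except in a bounded number of rows. Also $E|((\rho-a_l)*X)_0|^2\le C_0l\int(\rho-a_l)^2d\nu$. Let $\rho\to a_l$ in $L_2(\nu)$. □

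**LEMMA 6.4.** (i) *For fixed* $k$, $H_k(\varepsilon)\to H_k^*=\int a_{l_k}q_{\phi_k}f\,dm$ *in* $L_1$. *The same holds with any member of* $\Psi$ *in place of* $\phi_k$.

(ii) $\zeta\to0$ *in probability.*

(iii) *If* $\gamma>M(P)$, *there is a* $k$ *with* $H_k^*$ *invertible and* $\limsup E|H_k^{*-1}U_k(\varepsilon)|^2<\gamma$.

PROOF. (i) By (6.2) and Cauchy–Schwarz we may replace $W$ by $a_l*X$. The ergodic theorem and independence give the limit $\sum_hE\partial_h\phi_k\;E(a_l*X)_0X_h^\top$, which is $H_k^*$.

(ii) A finite second moment gives $\max|X_i|=o_p(n^{1/2})$. Since $\kappa_k\le\|X\|_n$, it suffices to show that $\kappa_k\to0$ for fixed $k$. Cover the values of $u$ in (3.3) by $\lceil L/r\rceil$ blocks of length $r$. For one block and one coordinate of $W$, the sum of squares is at most $\sum z_j^2$ times the norm of the Gram matrix of $r$ consecutive shifts of that coordinate of $n^{-1/2}W$, extended by zero. By (6.2) and the ergodic theorem, this matrix converges in probability to an autocovariance matrix of a coordinate of $a_l*X$, whose norm is at most $C_0l$. Hence $\kappa_k^2\le dC_0l/r+o_p(1)$ for every $r$.

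(iii) Take $\psi_j$ and $A_j$ from Lemma 6.2. Put $v=\sum_j1_{A_j}*\psi_j$ and $q=\sum_j1_{A_j}q_{\psi_j}$. The spectrum of $v$ is absolutely continuous, with the bounded density $\sum_j1_{A_j}f_{\psi_j}$. Since $a_l\uparrow1$ almost everywhere, we can fix $l$ so that

$$H_{(l)}=\int a_lqf\,dm,\qquad V_{(l)}=\int a_l^2f_vf\,dm$$

satisfy $\operatorname{tr}(H_{(l)}^{-1}V_{(l)}H_{(l)}^{-\top})<\gamma$. By (6.2) and (F2), the second moment matrix of $n^{-1/2}\sum W_iv_i$ tends to $V_{(l)}$.

Approximate $1_{A_j}$ in $L_2(m+\nu_{\psi_j})$ by real even trigonometric polynomials $\rho_j$. Then $\phi=\sum_j\rho_j*\psi_j$ belongs to $\Psi$, and both $\|\phi-v_0\|_2$ and $\int|q_\phi-q|\,dm$ are as small as we please. This remains true when $\phi$ is replaced by a suitable rational spline. Indeed, spline quasi-interpolants approximate $\phi$ and its first derivatives uniformly [de Boor (1978)], and terms supported far from the origin may be dropped at a small cost in $L_2(P)$. Now use (6.1) for $\phi-v$, and the boundedness of $a_lf$. The rescaling (3.2) does not change $H_k^{*-1}U_k$. □

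**LEMMA 6.5.** $\beta^\circ$ *is consistent, even if* $\Sigma_a$ *is singular. If* $\Sigma_a$ *is nonsingular, then* $\tau=n^{1/2}(\tilde\beta-\beta)=O_p(1)$.

PROOF. Subtract from the criterion for $\beta^\circ$ its value at $\beta$ and divide by $n^2$. The summands are continuous in $(X_i,\varepsilon_i,X_j,\varepsilon_j)$ and bounded by $|b-\beta||X_i-X_j|$. The empirical law of $(X_i,\varepsilon_i)$ converges weakly almost surely, together with the first absolute moment of $X$. So the criterion converges for each $b$ to its expectation under two independent copies of $(X_0,\varepsilon_0)$. This limit is strictly convex and has zero gradient at $\beta$. Convexity gives consistency.

Let $nu(b)$ be the left side of (3.4). By (6.1), $u(\beta)=O_p(n^{-1/2})$. By Lemma 6.4(i) its Jacobian at $\beta$ tends to $-E(1+\varepsilon_0^2)^{-1}\int a_1f\,dm$, which is nonsingular. On $|b-\beta|\le r$ the Jacobian varies by at most

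$$\|X\|_n\Big\{n^{-1}\sum|X_i|^2\min(1,r^2|X_i|^2)\Big\}^{1/2},$$

and this is $o_p(1)$ whenever $r=o_p(1)$. The contraction mapping theorem gives a root within $n^{-1/4}$ of $\beta$, with probability tending to one. The root nearest to $\beta^\circ$ is therefore consistent. Expanding $u(\tilde\beta)=0$ about $\beta$ gives the rate. □

Now mark with a tilde the quantities computed in Step 2. Let the unmarked $\bar H_k,\Delta_k,D,c_k$ be those obtained with $\varepsilon$ in place of $\tilde e$, and let $k^*$ be drawn as in Step 3 from the unmarked $c_k$.

**LEMMA 6.6.** *Uniformly in* $k\le L$,

$$\tilde{\bar H}_k=\bar H_k+O_p(\zeta),\qquad U_k(\tilde e)=U_k(\varepsilon)-H_k(\varepsilon)\tau+O_p(\zeta).\tag{6.3}$$

*The two draws can be coupled so that* $\Pr(\hat k=k^*)\to1$.

PROOF. It suffices to work on the event $|\tau|\le B$, $\|X\|_n\le B$, with constants depending on $B$. We have $\tilde e_i-\varepsilon_i=-n^{-1/2}\tau^\top X_i$, which is at most $B\zeta$ in absolute value. By (3.2) and Cauchy–Schwarz,

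$$\|H_k(\theta^ue)-H_k(\theta^u\varepsilon)\|\le B^3\zeta$$

for $|u|<L$ and all $e$ on the segment from $\varepsilon$ to $\tilde e$. Since $H_k(e)$ is the derivative of $t\mapsto U_k(e+n^{-1/2}t^\top X)$ at zero, (6.3) follows. Also $\tilde D=D\{1+O(\zeta^{1/2})\}$, because $D\ge\zeta^{1/2}$.

The sequence $z_j=\phi_k(\theta^j\tilde e)-\phi_k(\theta^j\varepsilon)$, $1-L<j<n+L$, has $\ell_2$ norm at most $B^2$ by (3.2). Inequality (3.3) holds for any $L$ consecutive values of $u$, so

$$\{\operatorname{av}|U_k(\theta^u\tilde e)-U_k(\theta^u\varepsilon)|^2\}^{1/2}\le B^2\kappa_k\le B^22^k\zeta.\tag{6.4}$$

If $c_k$ and $\tilde c_k$ are both at least $\zeta^{-1/4}$, their arctangents differ by at most $\zeta^{1/4}$. Otherwise suppose that $c_k<\zeta^{-1/4}$; the other case is symmetric. Then (3.5) gives $\|\bar H_k^{-1}\|\le\zeta^{-1/2}$ and $2^k\zeta\|\bar H_k^{-1}\|\le\zeta^{3/4}c_k$. The first inequality yields $\tilde{\bar H}_k^{-1}=\{I+O(\zeta^{1/2})\}\bar H_k^{-1}$. With the second and (6.4), this gives $\tilde c_k=c_k\{1+O(\zeta^{1/2})\}$.

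So in all cases the arctangents differ by $O(\zeta^{1/4})$, uniformly in $k$. The ratios of the selection probabilities are $\exp O(\zeta^{1/8})\to1$. Use a maximal coupling. □

**PROOF OF THEOREM 4.1.** There is nothing to prove if $\Sigma_a$ is singular. Otherwise put $\varepsilon^*=\theta^{-J}\varepsilon$. Since $\varepsilon$ is stationary and independent of $X$, the pair $(X,\varepsilon^*)$ has the law of $(X,\varepsilon)$ and is independent of $J$. The unmarked averages run over $\theta^j\varepsilon^*$, $0\le j<L$, so they are functions of $(X,\varepsilon^*)$. Hence $J$ is uniform given $\mathcal G=\sigma(X,\varepsilon^*,k^*)$. As $\varepsilon=\theta^J\varepsilon^*$, we obtain

$$E\{|\bar H_{k^*}^{-1}U_{k^*}(\varepsilon)|^2\mid\mathcal G\}\le c_{k^*}^2,\qquad E\{\|H_{k^*}(\varepsilon)-\bar H_{k^*}\|\mid\mathcal G\}=\Delta_{k^*}\le2^{k^*}D.\tag{6.5}$$

Each pair $(X,\theta^j\varepsilon^*)$ has the law of $(X,\varepsilon)$. So Lemma 6.4(i) gives $\bar H_k\to H_k^*$ and $\Delta_k\to0$ in $L_1$ for fixed $k$. Since $\Delta_k\le2\|X\|_n^2$, it follows that $D\to0$ in probability.

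Fix $\gamma>M(P)$ and take $k$ from Lemma 6.4(iii). Then

$$c_k^2=\operatorname{av}|H_k^{*-1}U_k(\theta^u\varepsilon)|^2+o_p(1),\tag{6.6}$$

and the first term has expectation below $\gamma$ for large $n$. Given $(X,\varepsilon^*)$, the probability that $\arctan c_{k^*}>\arctan c_k+\delta$ is at most $2^k\exp(-\delta\zeta^{-1/8})$. Therefore

$$c_{k^*}\le c_k+o_p(1)=O_p(1).\tag{6.7}$$

By (3.5), (6.5) and (6.7),

$$\|\bar H_{k^*}^{-1}\|\,\|H_{k^*}(\varepsilon)-\bar H_{k^*}\|=O_p(D^{1/2}),\qquad\zeta\|\bar H_{k^*}^{-1}\|=O_p(\zeta^{3/4}),$$

and $\bar H_{k^*}^{-1}U_{k^*}(\varepsilon)=O_p(1)$. Substituting in Step 3 and using Lemma 6.6, we find that $\tau$ cancels:

$$n^{1/2}(\hat\beta-\beta)=\bar H_{k^*}^{-1}U_{k^*}(\varepsilon)+o_p(1).$$

Jensen's inequality and (6.5)–(6.7) now give, for every $B$,

$$\limsup E\min\{n|\hat\beta-\beta|^2,B\}\le\limsup E\min(c_{k^*}^2,B)\le\gamma.\qquad\square$$

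For the lower bounds we may suppose that the whole sequence $X$ is observed. TV denotes total variation distance, with maximum 1, and $\Phi$ is the standard normal distribution function.

**LEMMA 6.7.** *Let* $P\in\mathcal P$ *have bounded* $g$, *and let* $s$ *be its score. Fix* $b\in\mathbb R^d$, *and put* $Z=b^\top X^a$ *and* $\gamma=b^\top\Gamma b$. *Let* $P_t$ *be the joint law of* $X$ *and* $(\varepsilon_i+tn^{-1/2}Z_i)_{i\le n}$. *Then, under* $P_0$,

$$\log\frac{dP_t}{dP_0}=tS_n-\frac{t^2\gamma}2+o_p(1),\qquad S_n=n^{-1/2}\sum_{i\le n}Z_is_i\Rightarrow N(0,\gamma).$$

*In particular* $\mathrm{TV}(P_0,P_1)\to2\Phi(\gamma^{1/2}/2)-1$.

PROOF. A finite measure on $\mathbb R^n$ whose distributional partial derivatives are finite measures has a density [Nualart (2006), Lemma 2.1.1]. So $(\varepsilon_1,\dots,\varepsilon_n)$ has a density $p$, with integrable weak derivatives $\partial_ip=-E(s_i\mid\varepsilon_1,\dots,\varepsilon_n)\,p$. Given $X$, the densities $p_t(y)=p(y-tn^{-1/2}Z)$ therefore form a continuously differentiable curve in $L_1$. Its derivative is $\sigma_tp_t$, where $\sigma_t(y)=\sigma_0(y-tn^{-1/2}Z)$ and $\sigma_0(\varepsilon)=E(S_n\mid X,\varepsilon_1,\dots,\varepsilon_n)$. By (F2), $ES_n^2$ is bounded.

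For $c>0$ and $\psi\in\Psi$ let $Z'=1_{\{f_Z\le c\}}*Z$ and $V_n(y)=n^{-1/2}\sum_iZ_i'\psi(\theta^iy)$, omitting terms which involve coordinates outside $1,\dots,n$. By (F2),

$$\limsup\|V_n(\varepsilon)-S_n\|_2\le c^{1/2}\|\psi-s_0\|_2+\Big(\|g\|_\infty\int_{f_Z>c}f_Z\,dm\Big)^{1/2}.$$

The mean value theorem, dominated convergence and the ergodic theorem give

$$V_n(\varepsilon+tn^{-1/2}Z)-V_n(\varepsilon)\to t\sum_hE\partial_h\psi\,EZ_0'Z_h=t\int_{f_Z\le c}q_\psi f_Z\,dm$$

in $L_1$, uniformly for bounded $t$. Take $c$ large and then $\psi$ close to $s_0$. By Lemma 6.1(iii) the last integral is then close to $\gamma$. A diagonal choice gives statistics $V_n$ for which $\|V_n(\varepsilon)-S_n\|_2\to0$ and the displayed limit is $t\gamma$. Conditioning shows that $\|V_n(\varepsilon)-\sigma_0(\varepsilon)\|_2\to0$ as well. Consequently

$$E_t|\sigma_t-V_n+t\gamma|\to0\quad\text{uniformly for bounded }t,\tag{6.8}$$

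and $V_n$ is tight under each $P_t$.

Put $\ell_t=\exp(tV_n-t^2\gamma/2)$. On $\{|V_n|\le K\}$ it is bounded above and away from zero, and the derivative of $p_t/\ell_t$ is $(\sigma_t-V_n+t\gamma)p_t/\ell_t$. Integrating in $t$ and using (6.8),

$$E\int_{|V_n|\le K}|p_t-\ell_tp_0|\,dy\to0\quad\text{for all }K\text{ and }t.$$

This gives the expansion of the likelihood ratio. Together with tightness under $P_t$, it also shows that any limit in distribution $V$ of a subsequence of $V_n$ under $P_0$ satisfies $E\exp(tV-t^2\gamma/2)=1$ for all $t$. So $V$ is $N(0,\gamma)$. The last claim follows from $\mathrm{TV}(P_0,P_1)=E_0(1-dP_1/dP_0)_+$. □

From now on the $\eta_i$ are independent with density $\cos^2(\pi x/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. For a random vector $\xi$ and a fixed vector $z$, let $\mathrm{TV}(\xi;z)$ be the distance between the laws of $\xi$ and $\xi+z$. It is subadditive in $z$ and does not increase when an independent vector is added to $\xi$. Integrating the derivative of the density along $z$ gives

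$$\mathrm{TV}(\delta\eta;z)\le\pi|z|/(2\delta).\tag{6.9}$$

**LEMMA 6.8.** *Given* $a,\delta>0$ *and an integer* $k\ge1$, *there is a stationary sequence* $\omega$ *with values in* $[-1,1]$, *independent of* $\eta$, *such that for all large* $n$ *and all* $|t|\le k$,

$$E\,\mathrm{TV}\big((\delta\eta_i+a\omega_i)_{i\le n};\ n^{-1/2}(t^\top X_i^s)_{i\le n}\big)\le1/k.$$

PROOF. Let $\Xi$ be a centered Gaussian sequence with spectral measure $\operatorname{tr}F_s$, independent of $X$ and $\eta$, and let $T=T_n(\operatorname{tr}F_s)$. Put $z=(t^\top X_i^s)_{i\le n}$ and $u=(I+T)^{-1}z$, so that $z=u+Tu$. Since $Ezz^\top\le k^2T$ and $F_s$ is singular, (F3) gives

$$E(|u|^2+u^\top Tu)=Ez^\top(I+T)^{-1}z\le k^2\operatorname{tr}\{T(I+T)^{-1}\}\le k^2\log\det(I+T)=o(n).$$

Let $\chi$ be truncation to $[-1,1]$ and set $\omega_i=\chi(\Xi_i/b)$, with $b$ to be chosen. Shifting $(\Xi_i)_{i\le n}$ by $(b/a)n^{-1/2}Tu$ changes its law by at most $(b/a)(u^\top Tu/n)^{1/2}$ in total variation. This tends to zero in mean. After the shift, the new value of $a\omega_i$ differs from $a\chi(\Xi_i/b)+n^{-1/2}z_i$ by at most

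$$n^{-1/2}\big(|u_i|+|z_i|\,1\{|\Xi_i|>b/2\text{ or }|z_i|>an^{1/2}/2\}\big).$$

Apply (6.9) given $X$ and $\Xi$. Uniformly in $|t|\le k$, the upper limit of the quantity in the lemma is at most

$$\frac{\pi k}{2\delta}\{E|X_0^s|^2\Pr(|\Xi_0|>b/2)\}^{1/2},$$

which is below $1/k$ for large $b$. □

**LEMMA 6.9.** *Put a prior on a set* $\mathcal Q$ *of error laws. Let* $Q_b$ *be the resulting law of the data when the slope is* $b$ *and the intercept is a given linear function of* $b$. *Suppose that, for some matrix* $\Gamma\ge0$ *and along some sequence of sample sizes,*

$$\limsup\ \sup_b\mathrm{TV}(Q_b,Q_{b+t/\sqrt n})\le2\Phi\big(\tfrac12(t^\top\Gamma t)^{1/2}\big)-1\quad\text{for all }t.\tag{6.10}$$

*Then* $\sup_{P\in\mathcal Q}R(\check\beta,P)\ge\operatorname{tr}\Gamma^{-1}$ *for every* $\check\beta$. *If* $\Gamma$ *is singular,* $\check\beta$ *fails to be* $n^{1/2}$*-consistent at some slope and some* $P\in\mathcal Q$.

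PROOF. Let $1/v_j=\min\{t^\top\Gamma t:t_j=1\}$, so that $\sum_jv_j=\operatorname{tr}\Gamma^{-1}$. Given $c>0$, choose $t$ with $t_j=2c$ and $t^\top\Gamma t=4c^2/v_j$, and put $h=cn^{-1/2}$. We have

$$Q_b(|\check\beta_j-b_j|<h)=Q_b(\check\beta_j<b_j+h)-Q_b(\check\beta_j\le b_j-h).$$

Integrate over $b\in[0,1]^d$, and in the second term replace $b$ by $b+t/\sqrt n$, at a cost $O(n^{-1/2})$. The event in the second term then contains that in the first. By (6.10),

$$\limsup\int Q_b(n^{1/2}|\check\beta_j-b_j|<c)\,db\le2\Phi(cv_j^{-1/2})-1.$$

Integration over $c$ shows that the lower limit of the Bayes risk for the loss $\min\{n(\check\beta_j-b_j)^2,B\}$ is at least $E\min(v_j\chi_1^2,B)$. Sum over $j$, using $\sum_j\min(x_j^2,B)\le\min(|x|^2,dB)$. Fatou's lemma for bounded functions moves the upper limit inside the integral over $b$ and the prior. Now let $B\to\infty$.

If $v_j=\infty$, the same argument shows that, for almost every slope and error law, the upper limit of the $j$th truncated risk equals $B$ for every integer $B$. This excludes tightness. □

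**PROOF OF THEOREM 4.2.** Fix $\delta>0$. For each $k$ apply Lemma 6.8 with $a=2^{-k}\delta$, obtaining a law for a sequence $\omega_k(\cdot)$ and a sample size $n_k>n_{k-1}$ at which its conclusion holds. Our prior draws the $\omega_k$ independently from these laws.

For each $k$ toss a coin at every integer time, with success probability $1/(kn_k)$. Let the clock $C_k(i)\ge0$ be the time elapsed at $i$ since the last success. For fixed $\omega=(\omega_k)$ set

$$\xi_i^\omega=\sum_k2^{-k}\omega_k(C_k(i)),$$

and let $P_\omega$ be the law of $\varepsilon+\delta\eta+\delta\xi^\omega$, where $\varepsilon$ has law $P$ and all ingredients are independent. The sequence $(\eta,\xi^\omega)$ is a stationary function of an i.i.d. sequence, and so is mixing. Its product with the ergodic sequence $(X,\varepsilon)$ is ergodic. Hence $P_\omega\in\mathcal N_{2\delta}(P)$.

Let $g_\delta$ be the information spectrum of $\varepsilon+\delta\eta$. By Lemma 6.1, $g_\delta\le\min(g,\pi^2/\delta^2)$. We verify (6.10) along $n=n_k$, with intercept zero and $\Gamma=\int g_\delta f\,dm$. Split the shift $n^{-1/2}t^\top X$ into its parts in $X^a$ and $X^s$.

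For the part in $X^a$, discard the independent summand $\delta\xi^\omega$ and apply Lemma 6.7 to $\varepsilon+\delta\eta$. This gives the right side of (6.10).

For the part in $X^s$, condition on $\varepsilon$, on all the clocks and on the $\omega_j$ with $j\ne k$. Except with probability at most $1/k$, clock $k$ is not reset during the sample. Then $(\omega_k(C_k(i)))_{i\le n}$ is a block of consecutive terms of the stationary sequence $\omega_k$. By Lemma 6.8 this part contributes at most $2/k$ once $k\ge|t|$.

Lemma 6.9 now gives $\sup_\omega R(\check\beta,P_\omega)\ge\operatorname{tr}(\int g_\delta f\,dm)^{-1}\ge M(P)$. As $\delta$ was arbitrary, the first assertion is proved. Theorem 4.1 and the last part of Lemma 6.2 give the second. If $\Sigma_a$ is singular, so is $\int g_\delta f\,dm$, and Lemma 6.9 excludes $n^{1/2}$-consistency. If $\Sigma_a$ is nonsingular, Lemma 6.5 provides it. □

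**PROOF OF THEOREM 4.3.** (i) Here $X^a=X-\mu$. Lemma 6.7 gives (6.10) for the prior concentrated at $P$, with intercept $-b^\top\mu$. Thus $R^*(P)\ge\operatorname{tr}\Gamma^{-1}$, and Theorem 4.1 gives equality.

Suppose that $\mu=0$. Lemma 6.7 shows that the model is locally asymptotically normal in $\beta$, with information $\Gamma$. Adding $b^\top X_i$ to each $Y_i$ adds $b$ to $\hat\beta$, provided that the $X_i$ affinely span $\mathbb R^d$, which has probability tending to one. Also $n^{1/2}(\hat\beta-\beta)$ is tight, so $\hat\beta$ is regular along any subsequence on which its law converges. By the convolution theorem of Hájek (1970), the limit is the law of an $N(0,\Gamma^{-1})$ vector plus an independent vector. Its second moment is at most $\operatorname{tr}\Gamma^{-1}$, so the second vector is zero.

(ii) Take the clocks, the prior and $\xi^\omega$ from the preceding proof, with $\delta=1$. Let $r_i$ be further i.i.d. positive integers with $\Pr(r_i\ge x)=x^{-1/2}$ for $x=1,2,\dots$. Let $N_i$ be an integer which encodes, by a fixed one-to-one rule, the finite array

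$$\big(r_i;\ C_k(i+j),\ k\le r_i,\ |j|\le r_i\big).$$

Let $P_\omega$ be the law of $10N_i+\eta_i+\xi_i^\omega$. It is mixing and so belongs to $\mathcal P$. These errors display the clocks, but the clocks determine $\xi^\omega$ only for someone who knows $\omega$.

Since $|\eta_i+\xi_i^\omega|\le2$, the error sequence determines $N$. By the Borel–Cantelli lemma $N$ determines all the clocks, so under $P_\omega$ the sequence $\eta$ is a function of the errors. Integration by parts in $\eta_0$ shows that $\pi\tan(\pi\eta_0/2)$ is the score. Therefore $g\equiv\pi^2$, and Theorem 4.1 with $\Lambda=\operatorname{tr}\nu_X$ gives $R(\hat\beta,P_\omega)\le\pi^{-2}\operatorname{tr}\Sigma_a^{-1}$.

The sequence $N$ and the clocks are independent of $\omega$ and $\eta$. So the preceding verification of (6.10) applies again. For the part in $X^a$ we keep only the summand $\eta$, and for the part in $X^s$ we also condition on $N$. This gives (6.10) with $\Gamma=\pi^2\Sigma_a$ and proves the equality in (ii). The strict inequality holds because $\Sigma_a\le\Sigma$ and $\Sigma_a\ne\Sigma$.

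It remains to construct an estimator when $\omega$ is known. By Lemma 6.5, $\beta^\circ$ is consistent. A consistent estimate of $\alpha$ is found by solving

$$n^{-1}\sum_i\arctan(Y_i-a-\beta^{\circ\top}X_i)=E\arctan\varepsilon_0.$$

Choose $c$ so that $X_0$, given $|X_0|\le c$, has a nonsingular covariance, and let $\mathcal I=\{i\le n:|X_i|\le c\}$. With probability tending to one, rounding the residuals recovers $N_i$ for all $i\in\mathcal I$. Since $\mathcal I$ has size of order $n$, with probability tending to one some $i\in\mathcal I$ has $r_i\ge n$. Its label gives $C_k(j)$ for all $1\le k,j\le n$, and hence each of $\xi_1^\omega,\dots,\xi_n^\omega$ to within $2^{-n}$.

We then know $\alpha+\beta^\top X_i+\eta_i$ on $\mathcal I$ to within $2^{-n}$, and least squares on $\mathcal I$ estimates $(\alpha,\beta)$ at rate $n^{-1/2}$. Because $\max|X_i|=o_p(n^{1/2})$, the new residuals recover every $N_i$, $i\le n$, with probability tending to one. The data are thus reduced to a regression with the independent errors $\eta_i$, up to $2^{-n}$. One Newton step with an odd $\psi\in\Psi$ of one variable gives

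$$n^{1/2}(\check\beta-\beta)=\frac{\Sigma^{-1}}{E\psi'(\eta_0)}\,n^{-1/2}\sum_{i\le n}(X_i-\mu)\psi(\eta_i)+o_p(1).$$

The leading term has second moment $\operatorname{tr}\Sigma^{-1}\,E\psi^2/(E\psi')^2$. Letting $\psi$ approach the score in $L_2$ gives $R^*(P_\omega)\le\pi^{-2}\operatorname{tr}\Sigma^{-1}$. □
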